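# The outlier threshold of iteratively reweighted ICP

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many outliers the iteratively reweighted closest point algorithm (IRLS-ICP) tolerates when its scale parameter is decreased slowly. The model is a closed $C^2$ surface in $\mathbb R^3$, correspondences are unknown, and the inliers fix the pose to first order. The answer is an explicit number $K$, and it limits the number of outliers per scale, not their total. Suppose that fewer than $K$ outliers lie in each shell $t<\text{distance}\le\Lambda t$ around the surface, where $\Lambda$ depends on the margin. Then a criterion function of Hampel's type recovers the pose at a linear rate, exactly if the inliers are free of noise. This result is local. The basin and the rate depend on the surface, the margin and the inlier fraction, but not on where the outliers are. Conversely, for every such surface and every IRLS criterion function with bounded influence, more than $K$ outliers, together with some additional exact points, can lead the slowly cooled algorithm from the true pose to a wrong one. If the outliers are uniformly random, Tukey's function tolerates a number of them that is quadratic in the number of exact, well-spread inliers.

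**Keywords** Breakdown · Exact recovery · Graduated non-convexity · ICP · IRLS · Registration

## 1 Introduction

Registration is the task of moving measured points rigidly so that they fit a model. The standard method is the iterative closest point (ICP) algorithm [4]. To protect it from outliers, one weights the residuals by a robust criterion function and gradually reduces the scale at which a residual counts as large.

Bergström and Edlund [3] analysed this method, IRLS-ICP, for a wide class of criterion functions and proved that the objective values converge. Other robust variants have similar descent guarantees [17,21], and the local rate of ordinary ICP is known [18]. None of these results says that the limit is the true pose when outliers are present. The criterion function is therefore chosen by experiment [2,3]. In [3] the non-convex functions performed best, although the authors warned of local minima. Worst-case corruptions are studied in [11], for one linearized step with known correspondences.

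Recovery theorems are available when correspondences are given. A convex relaxation is exact if the inliers dominate in every direction [1], and a gradient flow tolerates any fraction of uniformly random outliers in large samples [15].

In linear regression, IRLS with a decreasing smoothing parameter recovers the true coefficients under conditions of the kind needed for $\ell_1$ minimization [14,16]. Subspace recovery is treated in [12]. For non-convex losses, [16] proves convergence within a radius proportional to the smallest outlier residual. Graduated non-convexity [5,20] is meant to remove such restrictions and to outperform convex estimators. For least favourable signals in compressed sensing, however, a related continuation method was found to gain little over $\ell_1$ minimization [22].

We determine the outlier threshold of IRLS-ICP itself, with exact closest points and exact rigid updates. The model is a closed $C^2$ surface on which the inliers cannot slide. The algorithm starts near the true pose, and its scale decreases slowly. The threshold is the number $K$ defined in (3).

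Theorem 1 proves recovery when every distance shell contains fewer than $K$ outliers. The outliers may be adversarial and may far outnumber the inliers. Theorem 2 proves that, on every such surface, no criterion function with bounded influence gives this guarantee above $K$. It also shows that Tukey's and Cauchy's functions in general fail before Huber's does. Theorem 3 gives recovery guarantees for these two functions, including one for Tukey's function in dense random clutter. To our knowledge, these are the first recovery guarantees for a robust ICP iteration whose basin does not depend on the positions of the outliers.

Several ingredients are borrowed. The majorization is that of [3]. The number $K$ is a geometric form of the leverage conditions of $\ell_1$ regression [6,16], built from the vectors used to measure the stability of ICP in [8,18]. Keeping the error proportional to a geometrically decreasing parameter is an idea from [9,14].

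## 2 Registration to a surface

Let $X$ be the boundary of a bounded $C^2$ domain in $\mathbb R^3$, with outer unit normal $\mathbf n$. Write $\mathrm d(\mathbf p)$ for the distance from $\mathbf p$ to $X$, and $\mathrm{sd}(\mathbf p)$ for the signed distance. There is a $\tau>0$ such that, on a neighbourhood of $\{\mathrm d\le\tau\}$, the closest point is unique, $\mathrm{sd}$ is $C^2$, and $\nabla\mathrm{sd}$ is the normal at the closest point [7]. Euclidean norms are written $|\cdot|$.

As in [3], $\mathcal Q$ is the set of even $C^1$ functions $\varrho$ with $\varrho(0)=0$ for which the weight $w(r)=\psi(r)/r$, where $\psi=\varrho'$, is non-negative, bounded and non-increasing on $(0,\infty)$. We normalize by $w(0)=\lim_{r\to0}w(r)=1$. We say that $\varrho$ has *bounded influence* if $\bar\psi=\sup\psi<\infty$. Up to a tuning constant, Huber's, Cauchy's and Tukey's functions are given for $r\ge0$ by

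$$\psi(r)=\min\{r,1\},\qquad \psi(r)=\frac r{1+r^2},\qquad \psi(r)=r(1-r^2)_+^2 .$$

The data are $\mathbf p_1,\dots,\mathbf p_N$, with repetitions allowed. The objective at a rigid motion $T$ is

$$f_\sigma(T)=\sum_{i=1}^N\varrho\big(\mathrm d(T\mathbf p_i)/\sigma\big).$$

**Algorithm 1** (IRLS-ICP with scaling [3]). Given $T_0$, repeat for $k=0,1,\dots$:

1. Put $\mathbf q_i=T_k\mathbf p_i$ and let $\mathbf y_i\in X$ be a closest point to $\mathbf q_i$.
2. Put $w_i=w(|\mathbf q_i-\mathbf y_i|/\sigma_k)$.
3. Let the rigid motion $S$ minimize $\sum_iw_i|S\mathbf q_i-\mathbf y_i|^2$, and put $T_{k+1}=ST_k$.

Ties are broken arbitrarily, and $S=I$ if all weights vanish. For $0<\xi<1$, a *$\xi$-schedule* is a positive sequence with

$$\xi\sigma_k\le\sigma_{k+1}\le\sigma_k. \tag{1}$$

Examples are $\sigma_k=\xi^k\sigma_0$ and the rule $\sigma_k=\sigma_*+\xi^k(\sigma_0-\sigma_*)$ of [3].

A *twist* $\mathbf v=(\boldsymbol\omega,\mathbf t)\in\mathbb R^6$ is identified with the velocity field $\mathbf v(\mathbf p)=\boldsymbol\omega\times\mathbf p+\mathbf t$. Its flow at time one is the rigid motion $\exp(\mathbf v)$. For $\mathbf x\in X$ put $\mathbf a(\mathbf x)=(\mathbf x\times\mathbf n(\mathbf x),\mathbf n(\mathbf x))$, so that $\mathbf a(\mathbf x)\cdot\mathbf v=\mathbf n(\mathbf x)\cdot\mathbf v(\mathbf x)$. We measure a twist by its largest normal velocity,

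$$\|\mathbf v\|=\max_{\mathbf x\in X}|\mathbf a(\mathbf x)\cdot\mathbf v|. \tag{2}$$

The algorithm depends on the data only through the points $T_k\mathbf p_i$, so we may take the true pose to be the identity $I$. Put $d_i=\mathrm d(\mathbf p_i)$. The first $m$ points are the *inliers*. For $i\le m$, let $\mathbf x_i\in X$ be closest to $\mathbf p_i$ and put $\mathbf a_i=\mathbf a(\mathbf x_i)$.

We assume throughout that $\mathbf a_1,\dots,\mathbf a_m$ span $\mathbb R^6$. Then (2) is a norm, and

$$K=\min_{\|\mathbf v\|=1}\sum_{i=1}^m|\mathbf a_i\cdot\mathbf v| \tag{3}$$

satisfies $0<K\le m$. If the inliers are independent samples from a fixed distribution on $X$, and the vectors $\mathbf a(\mathbf x)$ on its support span $\mathbb R^6$, then $K/m$ has a positive limit by the uniform law of large numbers.

## 3 Convergence analysis

We first study one iteration at a fixed scale. The symbol $C_X$ denotes a sufficiently large constant that depends only on $X$.

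**Lemma 1** *For every $\mathbf p\in\mathbb R^3$ and every twist $\mathbf v$,*

$$|\mathrm d(\exp(\mathbf v)\mathbf p)-\mathrm d(\mathbf p)|\le\|\mathbf v\|. \tag{4}$$

*If $\mathrm d(\mathbf p)+\|\mathbf v\|\le\tau$, then $\varphi(t)=\mathrm{sd}(\exp(t\mathbf v)\mathbf p)$ satisfies $\varphi'(t)=\mathbf a(\mathbf y(t))\cdot\mathbf v$ and $|\varphi''(t)|\le C_X\|\mathbf v\|^2$ on $[0,1]$. Here $\mathbf y(t)\in X$ is closest to $\exp(t\mathbf v)\mathbf p$.*

*Proof* Let $\mathbf q=\mathbf q(t)=\exp(t\mathbf v)\mathbf p$ have closest point $\mathbf y=\mathbf y(t)$. Since $\mathbf q-\mathbf y$ is parallel to $\mathbf n(\mathbf y)$ and $\mathbf v(\mathbf q)-\mathbf v(\mathbf y)=\boldsymbol\omega\times(\mathbf q-\mathbf y)$, we have $\mathbf n(\mathbf y)\cdot\mathbf v(\mathbf q)=\mathbf a(\mathbf y)\cdot\mathbf v$.

The function $\mathrm d(\mathbf q(t))$ is Lipschitz. Let it be differentiable at $t_0$. If $\mathbf q(t_0)\in X$, its derivative is zero. Otherwise it is touched from above at $t_0$ by $|\mathbf q(t)-\mathbf y(t_0)|$, so its derivative is $\pm\mathbf a(\mathbf y(t_0))\cdot\mathbf v$. Integration gives (4).

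Under the additional hypothesis, (4) keeps $\mathbf q(t)$ in the compact set $\{\mathrm d\le\tau\}$. There $\varphi'=\mathbf n(\mathbf y)\cdot\mathbf v(\mathbf q)$ and

$$\varphi''=\mathbf v(\mathbf q)^{\mathrm T}\nabla^2\mathrm{sd}(\mathbf q)\,\mathbf v(\mathbf q)+\mathbf n(\mathbf y)\cdot(\boldsymbol\omega\times\mathbf v(\mathbf q)).$$

The bound follows from the equivalence of norms on $\mathbb R^6$. □

By (4), a distant outlier has no more leverage than a point on the surface.

Consider now one iteration from $T$ at scale $\sigma$. Since $\varrho(\sqrt{\cdot}\,)$ is concave, $\varrho(r')\le\varrho(r)+\frac12w(r)(r'^2-r^2)$ [3, Lemma 1]. Hence every rigid motion $S$ satisfies

$$f_\sigma(ST)\le f_\sigma(T)+g(S),\qquad g(S)=\frac1{2\sigma^2}\sum_iw_i\big(|S\mathbf q_i-\mathbf y_i|^2-|\mathbf q_i-\mathbf y_i|^2\big). \tag{5}$$

For $T=\exp(\mathbf v)$ we define the *excess energy* and, when $\mathbf v\ne\mathbf 0$, the *restoring force*:

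$$E_\sigma(\mathbf v)=f_\sigma(T)-f_\sigma(I),\qquad F_\sigma(\mathbf v)=\frac1{\sigma\|\mathbf v\|}\sum_iw_i(\mathbf q_i-\mathbf y_i)\cdot\mathbf v(\mathbf y_i).$$

The $i$th term of $F_\sigma$ has modulus at most $\psi(\mathrm d(\mathbf q_i)/\sigma)$, whichever closest point is used.

**Lemma 2** *Let $\varrho\in\mathcal Q$ and $\bar\psi\sigma\le\tau$, and let $T^+$ be the iterate that follows $T=\exp(\mathbf v)$. Then $T$ and $T^+$ are joined by a continuous path on which $f_\sigma\le f_\sigma(T)$. If $\mathbf v\ne\mathbf 0$, then*

$$f_\sigma(T^+)\le f_\sigma(T)-\frac{F_\sigma(\mathbf v)^2}{C_XN}.$$

*Proof* We may assume that some weight is positive. Let $\bar{\mathbf q},\bar{\mathbf y}$ be the weighted means, and write $S\mathbf p=\mathbf R(\mathbf p-\bar{\mathbf q})+\bar{\mathbf y}+\mathbf c$. Then

$$2\sigma^2g(S)=\text{const}+|\mathbf c|^2\sum_iw_i-2\operatorname{trace}(\mathbf{RC}),\qquad \mathbf C=\sum_iw_i(\mathbf q_i-\bar{\mathbf q})(\mathbf y_i-\bar{\mathbf y})^{\mathrm T}.$$

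The chosen minimizer has $\mathbf c=\mathbf 0$ and rotates through an angle $\theta\in[0,\pi]$ about some axis. Starting from $S=I$, first shrink $\mathbf c$ to zero, and then rotate about this axis through the angles $t\in[0,\theta]$.

The trace is a trigonometric polynomial of degree one in $t$ with a maximum at $\theta$. It therefore equals a constant plus a non-negative multiple of $\cos(t-\theta)$, and is non-decreasing on $[0,\theta]$. Thus $g\le0$ along the path, and (5) gives the first claim.

For the second, let $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$ have angular part $\hat{\boldsymbol\omega}$. Put $\mathbf y_i(t)=\exp(t\sigma\hat{\mathbf v})\mathbf y_i$ and $\varphi(t)=g(\exp(-t\sigma\hat{\mathbf v}))$. Since $|\exp(-t\sigma\hat{\mathbf v})\mathbf q_i-\mathbf y_i|=|\mathbf q_i-\mathbf y_i(t)|$, we have $\varphi(0)=0$, $\varphi'(0)=-F_\sigma(\mathbf v)$ and

$$\varphi''(t)=\sum_iw_i\Big(|\hat{\mathbf v}(\mathbf y_i(t))|^2-(\mathbf q_i-\mathbf y_i(t))\cdot\big(\hat{\boldsymbol\omega}\times\hat{\mathbf v}(\mathbf y_i(t))\big)\Big).$$

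The speeds $|\hat{\mathbf v}(\mathbf y_i(t))|$ are constant in $t$ and, like $|\hat{\boldsymbol\omega}|$, bounded in terms of $X$. Also $w_i\le1$ and $w_i|\mathbf q_i-\mathbf y_i|\le\bar\psi\sigma\le\tau$. Hence $\varphi''\le C_XN/2$ for $|t|\le\bar\psi$. As $|F_\sigma|\le N\bar\psi$ and we may assume $C_X\ge2$, the value $t=2F_\sigma/(C_XN)$ lies in this range. It gives $\varphi(t)\le-F_\sigma^2/(C_XN)$, and the minimizer of $g$ does at least as well. □

## 4 Scaling

We shall trap the iterates in a well of the excess energy whose width is proportional to $\sigma$. The first part of Lemma 2 prevents them from jumping out. The second part pays for the energy gained when $\sigma$ is reduced.

Fix $c_X\in(0,\tau]$ such that $\exp$ is a diffeomorphism on a neighbourhood of $\{\|\mathbf v\|\le c_X\}$.

**Lemma 3** *Let $\varrho\in\mathcal Q$ have bounded influence, and let $r\psi(r)$ be Lipschitz with constant $A$. Let $s,\ell,b>0$, and take a $\xi$-schedule with $\xi\ge\frac12$, $(s+\bar\psi)\sigma_0\le c_X$ and*

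$$ANs\log(1/\xi)\le\Delta:=\min\{\ell,\;b^2/(C_XN)\}. \tag{6}$$

*Suppose that, for every $\sigma$ in the schedule and every $\|\mathbf v\|\le s\sigma$,*

*(i) $\|\mathbf v\|\ge s\sigma/2$ implies $E_\sigma(\mathbf v)>2\ell$;*

*(ii) $E_\sigma(\mathbf v)\ge\ell$ implies $F_\sigma(\mathbf v)\ge b$, for every choice of closest points.*

*If $T_0=\exp(\mathbf v_0)$ with $\|\mathbf v_0\|\le s\sigma_0$ and $E_{\sigma_0}(\mathbf v_0)\le2\ell$, then $T_k=\exp(\mathbf v_k)$ with $\|\mathbf v_k\|\le s\sigma_k$ for all $k$.*

*Proof* Assume that $\|\mathbf v_k\|\le s\sigma_k$ and $E_{\sigma_k}(\mathbf v_k)\le2\ell$. By (i), $\|\mathbf v_k\|<s\sigma_k/2$, and the path of Lemma 2 cannot meet the image of the sphere $\|\mathbf v\|=s\sigma_k/2$. Thus $T_{k+1}=\exp(\mathbf v_{k+1})$ with $\|\mathbf v_{k+1}\|<s\sigma_k/2\le s\sigma_{k+1}$.

If $E_{\sigma_k}(\mathbf v_k)<\ell$, the energy stays below $\ell$. Otherwise (ii) and Lemma 2 reduce it by at least $b^2/(C_XN)$. In both cases $E_{\sigma_k}(\mathbf v_{k+1})\le2\ell-\Delta$.

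Put $\chi(r)=r\psi(r)$. For $\sigma_{k+1}\le\sigma\le\sigma_k$, (4) gives

$$\Big|\frac{\partial E_\sigma(\mathbf v_{k+1})}{\partial\log\sigma}\Big|\le\sum_i\big|\chi(\mathrm d(T_{k+1}\mathbf p_i)/\sigma)-\chi(d_i/\sigma)\big|\le ANs.$$

By (1) and (6), $E_{\sigma_{k+1}}(\mathbf v_{k+1})\le2\ell$, which completes the induction. □

To check (i) and (ii) we use the following notation. Let $u=\|\mathbf v\|/\sigma\le s$. For a point with $d_i+s\sigma\le\tau$, put

$$z_i=\mathrm{sd}(\exp(\mathbf v)\mathbf p_i)/\sigma,\qquad\varepsilon_i=d_i/\sigma+C_Xs^2\sigma.$$

Then $|z_i|\le d_i/\sigma+u$, and the point contributes $\psi(z_i)\,\mathbf a(\mathbf y_i)\cdot\mathbf v/\sigma$ to $uF_\sigma$. Taylor expansion in Lemma 1, at $t=1$ and at $t=0$, gives

$$\psi(z_i)\frac{\mathbf a(\mathbf y_i)\cdot\mathbf v}\sigma\ge z_i\psi(z_i)-|\psi(z_i)|\varepsilon_i, \tag{7}$$

$$|z_i-\mathbf a_i\cdot\mathbf v/\sigma|\le\varepsilon_i\qquad(i\le m). \tag{8}$$

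For $1\le L\le\infty$ define $\varrho_L\in\mathcal Q$ by

$$\psi_L(r)=\min\{r,\;1,\;(2-r/L)_+\},\qquad r\ge0.$$

This is Hampel's three-part function [10], and $\varrho_\infty$ is Huber's function. We have $\bar\psi=1$ and may take $A=2$.

**Theorem 1** *There is a $c>0$, depending only on $X$, with the following property. Let $0\le B<K$, $\gamma=(K-B)/m$, $31/\gamma^2\le L\le\infty$ and $\Lambda=12L$. Suppose that $d_i\le\nu$ for $i\le m$, and that*

$$\#\{i:\;t<d_i\le\Lambda t\}\le B\quad\text{for all }t>0\text{ with }t\ge\nu. \tag{9}$$

*Run Algorithm 1 with $\varrho_L$ and a $\xi$-schedule satisfying*

$$4\nu\sqrt{N/m}\le\sigma_k\le c\gamma^4\sqrt{m/N},\qquad 1-\xi\le c\gamma^4(m/N)^2 .$$

*If $T_0=\exp(\mathbf v_0)$ with $\|\mathbf v_0\|\le\sigma_0\sqrt{m/N}$, then $T_k=\exp(\mathbf v_k)$ with*

$$\|\mathbf v_k\|\le30\,\sigma_k/\gamma^2\quad\text{for all }k.$$

*In particular, if $\nu=0$ and $\sigma_k=\xi^k\sigma_0$, the iterates converge linearly to the true pose.*

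*Proof* We apply Lemma 3 with $s=30/\gamma^2$, $\ell=6m/\gamma$ and $b=\gamma m/5$. Its conditions on $\xi$ and $\sigma_0$ hold when $c$ is small. Fix $\sigma$ in the schedule and let $u\le s$.

Let $\mathcal N=\{i:d_i\le\sigma/4\}$, which contains the inliers. Separate the points with $d_i\le\nu$, and sort the other members of $\mathcal N$ into dyadic shells. By (9),

$$\sum_{\mathcal N}\frac{d_i^2}{\sigma^2}\le\frac{N\nu^2}{\sigma^2}+\frac B{16}\sum_{j\ge0}4^{-j}\le\frac m4 .$$

The upper bound on $\sigma$ then gives $\sum_{\mathcal N}\varepsilon_i^2\le m/2+2NC_X^2s^4\sigma^2\le m$.

A point with $d_i>3L\sigma$ remains at distance at least $2L\sigma$ from $X$, by (4). It contributes nothing to $E_\sigma$ or $F_\sigma$. By (9) with $t=\sigma/4$, at most $B$ other points lie outside $\mathcal N$. Each of them contributes at most $u$ in modulus to $E_\sigma$ and to $uF_\sigma$.

On $\mathcal N$ we have $|z_i|\le s+1\le L$. In this range

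$$\varrho_L(z)\ge|z|-\tfrac12,\qquad z\psi_L(z)=\varrho_L(z)+\tfrac12\psi_L(z)^2,$$

so the right side of (7) is at least $\varrho_L(z_i)-\varepsilon_i^2/2$. Put $\Phi=\sum_{\mathcal N}\varrho_L(z_i)-Bu$. The Cauchy–Schwarz inequality gives $\sum_{i\le m}\varepsilon_i\le m$. Using (3) and (8), and $\sum_{\mathcal N}\varrho_L(d_i/\sigma)\le m/8$, we obtain

$$\Phi\ge\gamma mu-\tfrac32m,\qquad \Phi-\tfrac18m\le E_\sigma\le\Phi+2mu,\qquad uF_\sigma\ge\Phi-\tfrac12m. \tag{10}$$

If $u\ge s/2$, then $E_\sigma\ge15m/\gamma-13m/8>2\ell$. This is (i).

If $\Phi<m$, then (10) gives $u<5/(2\gamma)$, and so $E_\sigma<m+5m/\gamma\le\ell$. Hence $E_\sigma\ge\ell$ implies $\Phi\ge m$. In that case $uF_\sigma\ge\Phi/2$ and $\gamma mu\le5\Phi/2$, so $F_\sigma\ge\gamma m/5$. This is (ii).

At the starting pose $u\le\sqrt{m/N}\le1$, and therefore

$$E_{\sigma_0}(\mathbf v_0)\le\sum_{\mathcal N}\big(d_i^2/\sigma_0^2+u^2\big)+Bu\le\tfrac94m\le2\ell .$$

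Lemma 3 now gives the result. □

For finite $L$, condition (9) places no bound on the total number of outliers, since every new shell may hold $B$ more. For Huber's function it says that at most $B$ points in all have $d_i>\nu$. If all the remaining points are counted as inliers, then $N\le2m$, and the basin and the rate depend only on $X$ and $\gamma$.

## 5 Breakdown

We now show that no criterion function with bounded influence improves on $K$. In this section and the next, the inliers lie exactly on $X$.

**Lemma 4** *The minimum in (3) is attained at a twist $\mathbf h$ that is orthogonal to five linearly independent vectors among the $\mathbf a_i$.*

*Proof* Take a minimizer $\mathbf v$ and, changing its sign if necessary, a point $\mathbf o\in X$ with $\mathbf a(\mathbf o)\cdot\mathbf v=1$. On the hyperplane $\mathbf a(\mathbf o)\cdot\mathbf h=1$ we have $\|\mathbf h\|\ge1$. So the minimum of $\sum|\mathbf a_i\cdot\mathbf h|$ on this hyperplane is $K$, and all its minimizers have norm one.

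Let $\mathbf h$ be an extreme point of this compact convex set. If the $\mathbf a_i$ orthogonal to $\mathbf h$ had rank below five, some non-zero direction would be orthogonal to them and to $\mathbf a(\mathbf o)$. Along this direction the sum would be affine near $\mathbf h$, and hence constant. This contradicts extremality. □

Fix such an $\mathbf h$, put $\alpha_i=|\mathbf a_i\cdot\mathbf h|$, and define

$$K_\varrho=\frac1{\bar\psi}\,\sup_{t>0}\sum_{i=1}^m\alpha_i\psi(t\alpha_i)\;\le\;K. \tag{11}$$

Thus $\bar\psi K_\varrho$ is the largest force with which the inliers resist a displacement along $\mathbf h$. A cluster of $B$ outliers can pull with a force close to $B\bar\psi$. To turn this comparison into a statement about the iterates, we add exact points that confine the motion to a curve nearly tangent to $\mathbf h$.

Below, $\operatorname{dist}$ is the Euclidean distance between rigid motions, regarded as pairs $(\mathbf R,\mathbf t)$.

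**Theorem 2** *Let $\varrho\in\mathcal Q$ have bounded influence, and let $B>K_\varrho$ be an integer. There are five points of $X$, an integer $M$, and constants $\xi\in(0,1)$ and $\bar\sigma,C>0$ with the following property. For every $\sigma_0\in(0,\bar\sigma]$ there are a point $\mathbf p\notin X$ and a rigid motion $\hat T$ such that, for the data consisting of the inliers, $M$ copies of each of the five points, and $B$ copies of $\mathbf p$, Algorithm 1 started at the true pose $T_0=I$ satisfies*

$$\operatorname{dist}(T_k,\hat T)\le C\sigma_k,\qquad\operatorname{dist}(\hat T,I)\ge\sigma_0/C$$

*for every $\xi$-schedule that begins with $\sigma_0$. In particular, if $\sigma_k\to0$, the iterates converge to a wrong pose.*

*Proof* *Step 1: the force of the inliers.* Choose $\beta,r_0>0$ and $0<\eta<r_0/4$ such that

$$B\psi(r)\ge\bar\psi K_\varrho+3\beta\quad\text{for }|r-r_0|\le2\eta. \tag{12}$$

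We claim that there is an $\epsilon\in(0,1)$ such that, whenever real numbers $t,\alpha_i',r_i$ satisfy $|\alpha_i'-\mathbf a_i\cdot\mathbf h|\le\epsilon$ and $|r_i-\alpha_i't|\le\epsilon(1+|t|)$ for all $i\le m$,

$$\sum_{i\le m}|\alpha_i'|\,|\psi(r_i)|\le\bar\psi K_\varrho+\beta. \tag{13}$$

Replacing $|\alpha_i'|$ by $\alpha_i$ changes the sum by at most $m\epsilon\bar\psi$, so only the indices with $\alpha_i>0$ matter. If $|t|\le\sqrt\epsilon$, then $|\psi(r_i)|\le|r_i|=O(\sqrt\epsilon)$. Otherwise $|r_i|$ lies between the two numbers $(1\pm\epsilon')\alpha_i|t|$, with a common $\epsilon'=O(\sqrt\epsilon)$. Since $w$ is non-increasing,

$$|\psi(r_i)|\le\frac{1+\epsilon'}{1-\epsilon'}\,\psi\big((1-\epsilon')|t|\alpha_i\big).$$

In both cases (13) follows from (11) when $\epsilon$ is small.

*Step 2: the data.* Choose $\mathbf o_0\in X$ with $\mathbf a(\mathbf o_0)\cdot\mathbf h=1$, changing the sign of $\mathbf h$ if necessary. Let $\mathbf o_1,\dots,\mathbf o_5$ be the positions of the five inliers in Lemma 4. The vectors $\mathbf b_j=\mathbf a(\mathbf o_j)$, $0\le j\le5$, form a basis.

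If $\mathbf o_1,\dots,\mathbf o_5$ are collinear, move $\mathbf o_1$ off their line within $X$, leaving the inliers unchanged. Make this move so small that the $\mathbf b_j$ remain a basis, and that the twist $\mathbf h'$ defined by

$$\mathbf b_0\cdot\mathbf h'=1,\qquad\mathbf b_j\cdot\mathbf h'=0\quad(1\le j\le5)$$

satisfies $|\mathbf a_i\cdot(\mathbf h'-\mathbf h)|\le\epsilon$ for $i\le m$. Put $\alpha_i'=\mathbf a_i\cdot\mathbf h'$. From now on we use the coordinates $(\mathbf b_j\cdot\mathbf v)_{j=0}^5$ for twists, and the dual coordinates for the vectors $\mathbf a(\mathbf x)$. Then $\mathbf h'=\mathbf e_0$ and $\mathbf b_j=\mathbf e_j$ are standard basis vectors.

By Lemma 1, the map $\mathbf v\mapsto(\mathrm{sd}(\exp(\mathbf v)\mathbf o_j))_{j=0}^5$ has the identity as its differential at zero. Put $D=r_0\sigma_0/2$. For small $\sigma_0$, the inverse function theorem gives $\hat T=\exp(D\mathbf e_0+O(D^2))$ with

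$$\mathrm{sd}(\hat T\mathbf o_0)=D,\qquad\mathrm{sd}(\hat T\mathbf o_j)=0\quad(1\le j\le5).$$

In particular, $\operatorname{dist}(\hat T,I)$ is of exact order $\sigma_0$. Let $\mathbf p=\hat T^{-1}\mathbf o_0$. Then $\mathrm{sd}(\mathbf p)=-D+O(D^2)$, so $0<\mathrm d(\mathbf p)\le r_0\sigma_0$. The map

$$\boldsymbol\zeta(T)=\big(\mathrm{sd}(T\mathbf p),\mathrm{sd}(T\mathbf o_1),\dots,\mathrm{sd}(T\mathbf o_5)\big)$$

vanishes at $\hat T$. As $\sigma_0\to0$, $\boldsymbol\zeta\circ\exp$ converges in $C^1$ to the map considered above. Hence, on a fixed neighbourhood $U$ of $I$ and for all small $\sigma_0$,

$$\operatorname{dist}(T,\hat T)\le C_0|\boldsymbol\zeta(T)|. \tag{14}$$

*Step 3: a candidate invariant set.* Define the matrix $\mathbf J(\mathbf x)$ by $\mathbf J(\mathbf x)\mathbf v=\mathbf v(\mathbf x)$, and put

$$\mathbf P=\sum_{j=1}^5\mathbf J(\mathbf o_j)^{\mathrm T}\mathbf J(\mathbf o_j),\qquad\boldsymbol\Pi=\operatorname{diag}(0,1,1,1,1,1).$$

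No non-zero twist vanishes at three non-collinear points, so $\mathbf P$ is positive definite. Since $|\mathbf v(\mathbf o_j)|\ge|\mathbf b_j\cdot\mathbf v|$, we have $\mathbf P\succeq\boldsymbol\Pi$. In the inner product defined by $\mathbf P$, the operator $\mathbf I-\mathbf P^{-1}\boldsymbol\Pi$ is therefore self-adjoint, fixes $\mathbf e_0$, and has norm $\theta<1$ on the orthogonal complement of $\mathbf e_0$. Decompose vectors accordingly as $\mathbf z=\bar z\,\mathbf e_0+\mathbf z^\perp$, and let

$$\Omega=\{\mathbf z:\;|\bar z|\le r_0,\;|\mathbf z^\perp|_{\mathbf P}\le C_1/M\}.$$

We choose first $C_1$, then $M$ large, and then $\bar\sigma$ small. We write $o(1)$ for a quantity that can be made arbitrarily small by the last two choices, uniformly in the pose and the scale. Constants in $O(1/M)$ do not depend on $M$, while those in $O(\sigma_0)$ may.

*Step 4: one iteration.* Let $T\in U$ and $0<\sigma\le\sigma_0$, and suppose that $\mathbf z=(z_0,\dots,z_5)=\boldsymbol\zeta(T)/\sigma\in\Omega$. By (14), $T=\exp(\mathbf v)$ with $\mathbf v=O(\sigma_0)$. We have $z_0=\bar z+O(1/M)$. For $j\ge1$ we have $z_j=O(1/M)$, and so $w(z_j)=1+o(1)$.

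The update $S$ satisfies $g(S)\le0$. Expanding the squares gives

$$\sum_iw_i|S\mathbf q_i-\mathbf q_i|^2\le2N\bar\psi\sigma\max_i|S\mathbf q_i-\mathbf q_i|.$$

The five non-collinear points bound the left side from below by a positive multiple of $\operatorname{dist}(S,I)^2$. Hence $S=\exp(\sigma\boldsymbol\delta)$, with $\boldsymbol\delta$ bounded independently of $\sigma$.

The optimality condition for $S$ is $\sum_iw_i\mathbf J(S\mathbf q_i)^{\mathrm T}(S\mathbf q_i-\mathbf y_i)=\mathbf 0$. In it we substitute

$$S\mathbf q_i-\mathbf q_i=\sigma\mathbf J(\mathbf q_i)\boldsymbol\delta+O(\sigma^2),\qquad w_i(\mathbf q_i-\mathbf y_i)=\sigma\psi(\mathrm{sd}(\mathbf q_i)/\sigma)\,\mathbf n(\mathbf y_i).$$

The points $\mathbf q_i$, $S\mathbf q_i$ and $\mathbf y_i$ are within $O(\sigma_0)$ of the corresponding $\mathbf x_i$ or $\mathbf o_j$. After division by $\sigma$ we obtain

$$\Big(M\sum_{j=1}^5w(z_j)\mathbf J(\mathbf o_j)^{\mathrm T}\mathbf J(\mathbf o_j)+\mathbf H\Big)\boldsymbol\delta=-M\sum_{j=1}^5w(z_j)z_j\mathbf e_j-\boldsymbol\phi+O(\sigma_0).$$

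Here $\mathbf H$ collects the terms $w_i\mathbf J^{\mathrm T}\mathbf J$ of the other $m+B$ points, and

$$\boldsymbol\phi=B\psi(z_0)\mathbf e_0+\sum_{i\le m}\psi(r_i)\mathbf a_i,\qquad r_i=\mathrm{sd}(T\mathbf x_i)/\sigma.$$

Both $\mathbf H$ and $\boldsymbol\phi$ are bounded independently of $C_1$ and $M$. It follows first that $\boldsymbol\delta=O(1/M)$, and then that $\mathbf P\boldsymbol\delta=-\boldsymbol\Pi\mathbf z-(\boldsymbol\phi+o(1))/M$. By Lemma 1, $\mathbf z^+=\boldsymbol\zeta(ST)/\sigma$ equals $\mathbf z+\boldsymbol\delta+O(\sigma_0)$. Therefore

$$\mathbf z^+=(\mathbf I-\mathbf P^{-1}\boldsymbol\Pi)\mathbf z-\mathbf P^{-1}(\boldsymbol\phi+o(1))/M. \tag{15}$$

Also $ST\in U$, because $\operatorname{dist}(ST,I)=O(\sigma_0)$.

*Step 5: invariance.* By (15), $|(\mathbf z^+)^\perp|_{\mathbf P}\le(\theta C_1+C_2)/M$, where $C_2$ does not depend on $C_1$ or $M$. Choosing $C_1=2C_2/(1-\theta)$ makes this bound equal to $\frac{1+\theta}2C_1/M$.

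Since $\mathbf e_0^{\mathrm T}\boldsymbol\Pi=\mathbf 0$, the other component of (15) is

$$\bar z^+=\bar z-\frac{B\psi(z_0)+\sum_{i\le m}\alpha_i'\psi(r_i)+o(1)}{MP_{00}},\qquad P_{00}=\mathbf e_0^{\mathrm T}\mathbf P\mathbf e_0. \tag{16}$$

Put $t=\mathbf b_0\cdot\mathbf v/\sigma$. Lemma 1 gives $\mathbf b_j\cdot\mathbf v=\sigma z_j+O(|\mathbf v|^2)$ for $j\ge1$. As $\mathbf v=O(\sigma_0)$, it follows that $\mathbf v/\sigma=t\mathbf e_0+o(1)(1+|t|)$. Lemma 1 also gives $\sigma r_i=\mathbf a_i\cdot\mathbf v+O(|\mathbf v|^2)$, so $r_i=\alpha_i't+o(1)(1+|t|)$. Hence (13) applies.

If $r_0-\eta\le|\bar z|\le r_0$, then (12) and (13) show that the numerator in (16) has the sign of $\bar z$ and modulus at least $\beta$. The numerator is also bounded, so for large $M$

$$|\bar z^+|\le r_0-\beta/(MP_{00}).$$

If $|\bar z|<r_0-\eta$, the same bound holds because $\bar z^+-\bar z=O(1/M)$. We conclude that $\mathbf z^+\in\xi\Omega$, where

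$$\xi=\max\Big\{\frac{1+\theta}2,\;1-\frac\beta{MP_{00}r_0}\Big\}<1.$$

Thus $\boldsymbol\zeta(ST)/\sigma'\in\Omega$ for every $\sigma'\in[\xi\sigma,\sigma]$.

Initially $\boldsymbol\zeta(I)/\sigma_0=(\mathrm{sd}(\mathbf p)/\sigma_0)\mathbf e_0\in\Omega$. By induction, $T_k\in U$ and $\boldsymbol\zeta(T_k)/\sigma_k\in\Omega$ for all $k$. The theorem follows from (14). □

For given $X$ and given exact inliers, call an integer $B\ge0$ *tolerable* if some $\varrho\in\mathcal Q$ with bounded influence and some finite $\Lambda>1$ have the following property. For every $N$, all sufficiently small $\sigma_0$ and all $\xi<1$ sufficiently close to one, Algorithm 1 with $\sigma_k=\xi^k\sigma_0$ converges to the true pose from a common neighbourhood of it, for every data set of $N$ points that contains the inliers and satisfies (9) with $\nu=0$.

**Corollary 1** *Every integer $B\ge0$ with $B<K$ is tolerable, and no integer $B>K$ is tolerable.*

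*Proof* The first part is Theorem 1. For the second, $B>K\ge K_\varrho$. The data in Theorem 2 have only $B$ points off the surface, so they satisfy (9) for every $\Lambda$. □

## 6 Comparison of criterion functions

For Tukey's and Cauchy's functions, $\psi$ has a single maximum on $(0,\infty)$ and tends to zero at both ends. The supremum in (11) is then attained, and $K_\varrho<K$ unless all the non-zero $\alpha_i$ are equal. If many $\alpha_i$ are spread evenly over $[0,1]$, then $K_\varrho/K$ is close to $2\sup_t\int_0^1\alpha\psi(t\alpha)\,d\alpha/\bar\psi$. This is about $0.92$ for Cauchy's function and $0.87$ for Tukey's.

For an integer $B$ with $K_\varrho<B<K$, Theorems 1 and 2 give data on which Huber's function recovers the pose while $\varrho$ does not, with the same start and the same schedule. Against clustered outliers, the ranking observed in [3] can therefore be reversed.

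The strength of these two functions lies in handling scattered outliers. Part (b) below has an analogue in one-dimensional mean estimation, where iterated truncation needs only about $\sqrt N$ accurate observations among $N$ [13].

**Theorem 3** *Let $\varrho$ be Tukey's or Cauchy's function, let the inliers lie on $X$, and put $\mu=K^2/m$. There are $c,C>0$, depending only on $X$ and $\varrho$, such that the following hold for all $\xi$-schedules with $1-\xi\le c(\mu/N)^2$ and all starts $T_0=\exp(\mathbf v_0)$.*

*(a) Suppose that each shell $t<d_i\le2t$, $t>0$, contains at most $c\mu$ points. If $\sigma_0\le c\sqrt{\mu/N}$ and $\|\mathbf v_0\|\le c\sigma_0\sqrt{\mu/N}$, then $T_k=\exp(\mathbf v_k)$ with $\|\mathbf v_k\|\le\sigma_k$ for all $k$.*

*(b) Let $\varrho$ be Tukey's function. Let the other $N-m$ points be independent and uniform in a bounded set $W\supset\{\mathrm d\le\tau\}$, and put $\lambda=(N-m)/\operatorname{vol}W$. Fix $\sigma_0\le cK/m$. With probability at least $1-C\sqrt{\lambda\sigma_0}/\mu$, the conclusion of (a) holds whenever $\|\mathbf v_0\|\le c\sigma_0K/m$.*

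*Proof* Fix $s\in(0,1]$ with $w(2s)\ge\frac12$, and put $\ell=\mu s^2/100$. Suppose that at each scale $\sigma\le\sigma_0$ there is an index set $\mathcal N\supset\{1,\dots,m\}$ with the following properties.

1. We have $d_i\le s\sigma$ on $\mathcal N$, and $\sum_{\mathcal N}\varepsilon_i^2\le\ell/8$.
2. For $u\le s$, the other points together contribute at most $\ell/8$ in modulus to each of $E_\sigma$ and $uF_\sigma$.

On $\mathcal N$ we have $|z_i|\le2s$, so $\frac12\le w(z_i)\le1$ and $z_i^2/4\le\varrho(z_i)\le z_i^2/2$. The right side of (7) is thus at least $\varrho(z_i)/2-\varepsilon_i^2/2$. By (3) and the Cauchy–Schwarz inequality, $\sum_{i\le m}(\mathbf a_i\cdot\mathbf v/\sigma)^2\ge\mu u^2$. With $\Psi=\sum_{\mathcal N}\varrho(z_i)$, these facts and (8) give

$$\Psi\ge\frac{\mu u^2}8-\frac\ell{32},\qquad\Psi-\frac\ell4\le E_\sigma\le\Psi+\frac\ell8,\qquad uF_\sigma\ge\frac\Psi2-\frac{3\ell}{16}.$$

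Hence $u\ge s/2$ implies $E_\sigma>2\ell$, and $E_\sigma\ge\ell$ implies $F_\sigma\ge\ell/(4s)$. Also $\Psi\le\ell/8+|\mathcal N|u^2$. So Lemma 3 applies with $b=\ell/(4s)$, provided that $c$ is small and $|\mathcal N|u^2\le\ell$ at the start.

For (a), take $\mathcal N=\{i:d_i\le s\sigma\}$. Summation over dyadic shells gives $\sum_{\mathcal N}\varepsilon_i^2\le3c\mu s^2+2NC_X^2s^4\sigma^2$. Both functions satisfy $\psi(r)\le C/(1+r)$ for $r\ge0$. By (4), a point with $2^js\sigma<d_i\le2^{j+1}s\sigma$, $j\ge0$, therefore contributes $O(2^{-j})$ to $E_\sigma$ and to $uF_\sigma$. Both properties and the starting condition follow when $c$ is small.

For (b), take $\mathcal N=\{1,\dots,m\}$. Property 1 and the starting condition hold because $K/m=\sqrt{\mu/m}$. For twists $\mathbf u$ with $\|\mathbf u\|\le s$, define

$$\mathbf G_{\sigma,\mathbf u}(\mathbf p)=\nabla_{\mathbf u}\,\varrho\big(\mathrm d(\exp(\sigma\mathbf u)\mathbf p)/\sigma\big),\qquad\mathbf Z(\sigma,\mathbf u)=\sum_{i>m}\mathbf G_{\sigma,\mathbf u}(\mathbf p_i).$$

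At $\mathbf v=\sigma\mathbf u$, the outliers contribute $\int_0^1\mathbf u\cdot\mathbf Z(\sigma,t\mathbf u)\,dt$ to $E_\sigma$ and $\mathbf u\cdot\mathbf Z(\sigma,\mathbf u)$ to $uF_\sigma$. Property 2 thus holds at all scales if $\sup|\mathbf Z|$ is at most a small multiple of $\mu$.

The function $\varrho(\infty)-\varrho(\mathrm d(\exp(\sigma\mathbf u)\mathbf p)/\sigma)$ is supported in $\{\mathrm d\le C\sigma\}\subset W$. Its integral does not depend on $\mathbf u$, because rigid motions preserve volume. Hence $\mathbf G_{\sigma,\mathbf u}(\mathbf p_i)$ has mean zero.

Restrict $\sigma$ to an interval $[\sigma'/2,\sigma']$ with $\sigma'\le\sigma_0$. Then $\mathbf G$ vanishes outside $\{\mathrm d\le C\sigma'\}$, and on this set

$$\mathbf G_{\sigma,\mathbf u}(\mathbf p)=\psi\big(\mathrm{sd}(\exp(\sigma\mathbf u)\mathbf p)/\sigma\big)\,\nabla_{\mathbf v}\mathrm{sd}(\exp(\mathbf v)\mathbf p)\big|_{\mathbf v=\sigma\mathbf u}.$$

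This expression is uniformly bounded and uniformly Lipschitz in $(\sigma/\sigma',\mathbf u)$.

We use the following maximal inequality [19, Example 19.7 and Corollary 19.35]. Suppose that $|G_\vartheta|\le H$ and $|G_\vartheta-G_{\vartheta'}|\le H|\vartheta-\vartheta'|$ for parameters in a bounded subset of a Euclidean space. Then the centred sum of $G_\vartheta$ over $n$ independent, identically distributed points has a supremum norm whose expectation is at most $C\sqrt{n\,\mathbb EH^2}$, where $C$ depends only on the parameter set.

Here $H$ is a constant multiple of the indicator of a set of volume $O(\sigma')$, so the bound is $C\sqrt{\lambda\sigma'}$. Summation over $\sigma'=2^{-j}\sigma_0$ gives $\mathbb E\sup|\mathbf Z|\le C\sqrt{\lambda\sigma_0}$. Markov's inequality completes the proof. □

When $K$ is proportional to $m$, part (b) allows a small constant times $m^2$ outliers. The set of admissible starting poses does not shrink as $m$ grows, although the cooling must become slower.

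## 7 Discussion

Bergström and Edlund [3] suggested starting with Huber's function and changing to a non-convex one later. The results above identify what each kind of function contributes. A long flat part of $\psi$ lets inliers of different leverage exert their full force at the same time, which gives the threshold $K$. A redescending tail prevents outliers at widely separated distances from acting together. Hampel's function has both features, and by Corollary 1 no function in $\mathcal Q$ with bounded influence has a higher threshold under slow cooling.

The recovery theorems are local, and they require $\sigma_0$ to dominate the initial error. We have not optimized the constants or the powers of $\gamma$ and $N/m$. The cooling that we prescribe is much slower than that used in practice, and the shell ratio $\Lambda$ is large. Surfaces with edges or boundary are not treated, nor are kinematic surfaces such as the sphere and the torus.

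The threshold belongs to Algorithm 1, and we make no claim that other methods share it. The case $B=K$ is left open, as is the sharpness of the quadratic law in Theorem 3(b). Theorem 2 uses slow cooling and additional exact points. It would be interesting to know whether a non-convex function can pass $K$ on some surfaces when either of these is absent.
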